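# Two Step-Stress Tests Certify the Cumulative Exposure Model for Diffusion Degradation, and One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cumulative exposure model prescribes the lifetime distribution under every stress profile, but it can be checked under only a few. We determine how many simple step-stress tests are needed when failure is the first passage of an unobserved one-dimensional diffusion. The drift and the positive variance are arbitrary smooth functions of the damage at each of two stress levels, and the initial damage has any distribution with bounded support. If the lifetime distributions of two tests, with any two distinct positive change times, agree on the exposure scale, then the model holds for every profile on the two levels. In that case either the stress only rescales time, or the devices start in a quasi-stationary state and have exponential lifetimes. One test is not enough, even together with both constant-stress distributions. If the coefficients are log-linear in the stress, the two tests also validate extrapolation to all other levels, provided the lifetimes are not exponential. With damage-dependent shocks and recorded failure modes, three tests suffice. For two interval-monitored groups we give a test that is valid for every sample size and baseline. As the samples grow and the grid is refined, it detects every shock-free mechanism in the class that violates the model under any two-level profile.

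*Keywords:* accelerated life test; cumulative exposure model; degradation process; first passage time; goodness-of-fit; inverse problem.

## 1 Introduction

A step-stress test is run to predict lifetimes under stress profiles other than the one tested. The prediction usually rests on the cumulative exposure model (Sedyakin, 1966; Nelson, 1980), in which the past stress matters only through an accumulated exposure. Martín (2026) develops cumulative chi-squared tests of the exponential version of this model from one interval-monitored step-stress test. That paper argues that the model should be checked before extrapolation, and proposes joint analyses of constant-stress and step-stress tests as a way to make the exposure rule itself testable.

This raises a question that precedes the choice of a statistic. If the model fits the tested profiles perfectly, does it hold for the others? Without an assumption on the failure mechanism the answer is no, for any finite collection of step profiles (Proposition 1). What matters is whether a small experiment can suffice within a large and physically meaningful class of mechanisms.

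We study the class in which a device fails when a diffusion first reaches a threshold (Aalen and Gjessing, 2001; Lee and Whitmore, 2006). The damage is never observed, and no parametric form is assumed.

One implication is classical. If the stress only changes the speed of the degradation clock, the cumulative exposure model holds; Doksum and Høyland (1992) use this construction with a Wiener process. For a Wiener process with constant coefficients and a known starting point the converse is elementary, since the inverse Gaussian distribution determines both coefficients. That argument fails when the coefficients depend on the damage. Bagdonavičius and Nikulin (2002) give tests of Sedyakin's rule on the profiles that are run. In control theory, Sontag, Wang and Megretski (2009) show that constant inputs do not identify finite-dimensional bilinear systems, whereas a family of pulses identifies generic ones. We know of no earlier result in which a fixed finite number of step-stress tests implies the exposure rule throughout a nonparametric class of diffusions.

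The contributions are as follows. Two simple step-stress tests imply the model for all profiles on their two levels, and we characterise the mechanisms that satisfy it (Theorem 1). For log-linear coefficients and non-exponential lifetimes the conclusion extends to untested levels (Corollary 1). Three tests suffice when shocks can also cause failure and the failure mode is recorded (Theorem 2). For shock-free devices that start at a reflecting state of no damage, simple tests with a range of change times determine all two-level predictions even if the model is false (Theorem 3). One test together with both constant-stress tests does not suffice (Theorem 4), and the exception for exponential lifetimes cannot be removed (Proposition 2). Section 5 turns Theorem 1 into a goodness-of-fit test.

The main tool is a uniqueness theorem for parabolic equations (Proposition 3 of the Appendix). The closest results are those based on the method of Bukhgeim and Klibanov (1981), such as Imanuvilov and Yamamoto (1998). They recover coefficients from boundary data and the solution at a fixed time, under a nonvanishing condition on the solution or on a determinant of solutions. Here the solution is unobserved and the corresponding determinant vanishes at the threshold. Proposition 3 needs no such condition.

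## 2 Model and design

### 2.1 The cumulative exposure model

A *profile* $\mathbf x$ is a piecewise constant function of time, with finitely many changes in bounded intervals. Unless stated otherwise it takes two values, $x_1$ and $x_2$. Let $F_{\mathbf x}$ be the lifetime distribution function under $\mathbf x$. Write $F$ and $H$ for the distribution functions under the constant stresses $x_1$ and $x_2$. For an acceleration factor $c>0$, the exposure is
$$
u_{\mathbf x}(t)=\int_0^t\big(\mathbf 1\{\mathbf x(s)=x_1\}+c\,\mathbf 1\{\mathbf x(s)=x_2\}\big)\,ds. \tag{1}
$$
The *cumulative exposure model with factor $c$* states that
$$
F_{\mathbf x}(t)=F\big(u_{\mathbf x}(t)\big)\quad\text{for every profile }\mathbf x\text{ and every }t\ge0. \tag{2}
$$
The baseline $F$ is unrestricted. The exponential model, and the Weibull, gamma and lognormal models with a common shape, are special cases.

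### 2.2 Design

The *simple test with change time $\tau$* applies $x_1$ until $\tau$ and $x_2$ afterwards. Its distribution function is $F_\tau$, and its exposure is
$$
u_\tau(t)=\min(t,\tau)+c\max(t-\tau,0).
$$
We say that the tests with change times $0<\tau_1<\dots<\tau_r$ *agree with factor $c$* if, for some $u^*>\tau_r$ and some function $G$,
$$
F_{\tau_i}\big(u_{\tau_i}^{-1}(u)\big)=G(u),\qquad 0\le u\le u^*,\quad i=1,\dots,r. \tag{3}
$$
If $c\ge1$, this involves only failures up to time $u^*$, so the tests may be censored shortly after the last change.

Clearly (2) implies (3). The converse needs an assumption.

**Proposition 1.** *For every $K$ and $c>0$ there is a finite-state Markov failure mechanism that follows the exponential cumulative exposure model with factor $c$ under every profile with at most $K$ changes, but violates (2).*

### 2.3 The degradation model

Let $Z_t$ be the *margin* of a device, that is, the distance of its damage from the failure threshold. At stress $x_j$,
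$$
dZ_t=-b_j(Z_t)\,dt+\sqrt{2a_j(Z_t)}\,dB_t, \tag{4}
$$
where $B$ is a Brownian motion. A *wear failure* occurs when $Z$ reaches $0$. Before that, a *shock failure* occurs at rate $k_j(Z_t)$, as in degradation–threshold–shock models (Lehmann, 2009). We use the following assumptions.

**(A1)** The margin lies either in $I=[0,\ell]$, with reflection at $\ell<\infty$, or in $I=[0,\infty)$, without explosion. In the second case we put $\ell=\infty$.

**(A2)** The functions $a_j>0$, $b_j$ and $k_j\ge0$ are infinitely differentiable on $I$.

**(A3)** The initial margin is positive, and its distribution $\mu$ has bounded support.

A *mechanism* is a choice of $I$, $\mu$ and coefficients satisfying (A1)–(A3). It is *shock-free* if $k_1=k_2=0$. No relation between the coefficients at the two levels is assumed. The class contains Wiener and Ornstein–Uhlenbeck degradation, with fixed or bounded random initial damage.

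The distribution $\mu$ is *quasi-stationary with rate $\lambda$* at a given stress if, at that stress, the margin of the surviving devices has subprobability law $e^{-\lambda t}\mu$ for all $t$. The lifetime is then exponential.

## 3 What simple step-stress tests determine

The proofs are in the Appendix.

### 3.1 Two tests

**Theorem 1.** *For a shock-free mechanism, any $c>0$ and any $0<\tau_1<\tau_2$, the following are equivalent.*

*(i) The simple tests with change times $\tau_1$ and $\tau_2$ agree with factor $c$.*

*(ii) The cumulative exposure model (2) holds with factor $c$.*

*(iii) Either $a_2=ca_1$ and $b_2=cb_1$ on $I$, or $\mu$ is quasi-stationary at both levels, with rates $\lambda$ and $c\lambda$ for some $\lambda>0$.*

There are no exceptional change times and no genericity conditions. In particular, two step-up tests settle the behaviour under step-down and cyclic profiles with any number of changes.

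The proof has two parts. First, the failure density is the flux of the damage distribution through the threshold. Given the coefficients, this flux determines the whole damage distribution. Under (i), the two sets of coefficients therefore turn the same flux into the same damage distribution at exposures $\tau_1$ and $\tau_2$. Second, these two coincidences force the coefficients to agree after rescaling time, unless the two damage distributions are proportional.

### 3.2 Extrapolation and Sedyakin's rule

Suppose that (4) is defined at every stress $x$, with
$$
a_x(z)=a(z)e^{x\eta_a(z)},\qquad b_x(z)=b(z)e^{x\eta_b(z)}. \tag{5}
$$
On a suitable stress scale this is the Arrhenius or inverse power relationship (Escobar and Meeker, 2006). The sensitivities $\eta_a$ and $\eta_b$ may differ from each other and vary with the damage. Thus (5) by itself imposes neither the exposure rule nor a log-linear link for the lifetimes.

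**Corollary 1.** *Suppose that a shock-free mechanism satisfies (5), that $F$ is not exponential, and that two simple tests agree with factor $c$. Put $\theta=(\log c)/(x_2-x_1)$. Then, for every profile with arbitrary stress levels,*
$$
F_{\mathbf x}(t)=F\Big(\int_0^te^{\theta(\mathbf x(s)-x_1)}\,ds\Big).
$$

Sedyakin's rule appears more general than (2), because it allows a nonlinear equivalent time $\varphi$, defined by $H(\varphi(\tau))=F(\tau)$. In the present class it is not.

**Corollary 2.** *Suppose that a shock-free mechanism satisfies $F_\tau(\tau+t)=H(\varphi(\tau)+t)$ for all $t\ge0$ and all $\tau$ in some open interval of $(0,\infty)$. Then (2) holds with $c=a_2(0)/a_1(0)$.*

Hence, for these mechanisms, constant-stress distributions of different shapes refute Sedyakin's rule without any step-stress test.

### 3.3 Shocks

Let $W_{\mathbf x}(t)$ be the probability of a wear failure by time $t$, and let $W$ be this function under the constant stress $x_1$. These functions can be estimated when the failure mode is recorded.

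**Theorem 2.** *For any mechanism, suppose that (3) holds for three change times, with $W_{\tau_i}$ in place of $F_{\tau_i}$. Then $W_{\mathbf x}=W\circ u_{\mathbf x}$ and $F_{\mathbf x}=F\circ u_{\mathbf x}$ for every profile.*

### 3.4 Prediction when the model is false

If the exposure rule fails, it need not be replaced by another postulated rule.

**Theorem 3.** *Consider two shock-free mechanisms, each with a bounded state space and all devices starting at its reflecting end. Let $\mathcal T\subset(0,T)$ have an accumulation point in $(0,T)$. If the mechanisms have the same $F_\tau$ on $[0,T]$ for every $\tau\in\mathcal T$, then they have the same $F_{\mathbf x}$ on $[0,\infty)$ for every profile.*

The coefficients themselves need not be identified. The argument is an infinite-dimensional form of the realisation arguments used by Sontag, Wang and Megretski (2009), with the spectral data read from the boundary flux as in Pierce (1979).

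## 4 Where the check fails

With an unrestricted baseline, a single test imposes no constraint in (3). Adding the two constant-stress tests makes the model testable, but does not certify it.

**Theorem 4.** *For every $\tau>0$ and $c>0$ there is a shock-free mechanism on $[0,1]$, with all devices starting at $1$, such that*
$$
H(t)=F(ct)\quad\text{and}\quad F_\tau(t)=F(u_\tau(t))\qquad\text{for all }t\ge0,
$$
*whereas $F_{\tau'}\ne F\circ u_{\tau'}$ for every other change time $\tau'>0$.*

These three experiments have exactly the same distributions as under a mechanism that satisfies (2). No level-$\alpha$ test based on them has power above $\alpha$ against this alternative, whatever the sample size. Two step-stress groups therefore establish something that these three groups cannot.

The restriction in Corollary 1 is also necessary.

**Proposition 2.** *Let $x_1=0$, $x_2=1$ and $c>0$. There is a shock-free mechanism of the form (5) that follows the exponential cumulative exposure model with factor $c$ under every profile on $\{0,1\}$, but whose lifetime at the stress $x=-1$ is not exponential.*

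Within the class (5), the exponential is thus the only baseline for which a perfect fit of two simple tests does not justify extrapolation.

## 5 A goodness-of-fit test

### 5.1 The statistic

Independent groups of $n_1$ and $n_2$ devices undergo simple tests with change times $0<\tau_1<\tau_2<T$. They are inspected on a finite grid $\mathcal G\subset[0,T]$ that contains $0$ and $T$; continuous monitoring, $\mathcal G=[0,T]$, is also allowed. Let $\widehat F_{\tau_1}$ and $\widehat F_{\tau_2}$ be the empirical distribution functions. The null hypothesis $H_0$ is that (2) holds for some $c\ge1$.

Under $H_0$, a smaller exposure cannot give a larger probability of failure. For a given $c$, the largest observed violation of this ordering is
$$
\widehat K(c)=\sup\Big\{\widehat F_\tau(t)-\widehat F_{\tau'}(t'):\ \{\tau,\tau'\}=\{\tau_1,\tau_2\},\ t,t'\in\mathcal G,\ u_\tau(t)\le\min\big(u_{\tau'}(t'),T\big)\Big\}.
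$$
We reject when $\inf_{c\ge1}\widehat K(c)$ exceeds the $1-\alpha$ quantile of the two-sample Kolmogorov–Smirnov distance for uniform samples of sizes $n_1$ and $n_2$.

### 5.2 Size and consistency

The worst prediction error of the model over all profiles is
$$
\Delta=\inf_{c\ge1}\ \sup_{\mathbf x,\,t}\big|F_{\mathbf x}(t)-F(u_{\mathbf x}(t))\big|.
$$
Fix $0<\delta\le\ell<\infty$ and constants $B_0,B_1,\dots$. Let $\mathcal C$ be the class of shock-free mechanisms on $[0,\ell]$ for which $\mu([\delta,\ell])=1$, $a_j\ge\delta$, and the $n$th derivatives of $a_j$ and $b_j$ are bounded by $B_n$ for every $n\ge0$.

**Theorem 5.** *(i) Under $H_0$ the rejection probability is at most $\alpha$, for all sample sizes, grids and baselines. This part does not use the degradation model.*

*Now let $n_1,n_2\to\infty$ and let the mesh of $\mathcal G$ tend to zero.*

*(ii) The power tends to one against every shock-free mechanism that violates $H_0$.*

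*(iii) For every $\epsilon>0$, the power tends to one uniformly over the mechanisms in $\mathcal C$ with $\Delta\ge\epsilon$.*

The supremum in $\Delta$ places no bound on the number of stress changes. By (iii), one finite experiment detects, with prescribed probability, every mechanism in $\mathcal C$ whose worst prediction error is at least $\epsilon$.

## 6 Conclusions

For smooth one-dimensional diffusion degradation without shocks, exactly two simple step-stress tests are needed to certify the cumulative exposure model on two levels. The practical recommendation is to divide the devices between two change times.

The results have three limits. Theorem 5 gives no rate, so it does not say how many devices are needed or how best to place the change times. The class excludes jumps in the damage, several damage variables and random effects in the coefficients; by Proposition 1, some restriction is unavoidable. Finally, we do not know whether three tests are necessary in Theorem 2.

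## Appendix: proofs

Put $J=[0,\ell)$. An *operator* is a second-order linear differential operator on $J$ with smooth real coefficients and positive leading coefficient. The *Cauchy data* of $w(t,z)$ at $z_0$ are $(w(t,z_0),\partial_zw(t,z_0))$. A smooth function is *flat* at a point if its Taylor series there is zero. Constants $C$ may change from line to line and depend on a compact subinterval of $J$, but not on $n$.

We first collect standard facts on diffusions.

**Lemma 1.** *Fix a stress with coefficients $a,b,k$ satisfying (A1)–(A2), and a nonzero finite initial measure $\nu$ on $I\setminus\{0\}$. For $t>0$ the margin of the surviving devices has a density $p(t,z)$. It is smooth on $(0,\infty)\times I$, positive for $z>0$, converges weakly to $\nu$ as $t\downarrow0$, and satisfies*
$$
\partial_tp=(ap)''+(bp)'-kp,\qquad p(t,0)=0. \tag{A.1}
$$
*The density of wear failures is $f(t)=a(0)\partial_zp(t,0)>0$. The evolution is a self-adjoint contraction semigroup on $L^2(dz/m)$, where $m=a^{-1}\exp(-\int_0^zb/a)$. If $\nu$ has bounded support, then $p(t,\cdot)$ belongs to this space for every $t>0$, and $f$ is real-analytic on $(0,\infty)$.*

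*Proof.* The transition density is $q(t,y,z)m(z)$, with $q$ positive and symmetric, and defines a self-adjoint contraction semigroup (Itô and McKean, 1965, Section 4.11). It solves (A.1) and has integral at most one. By local interior and boundary estimates for parabolic equations (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968, Chapters III–IV), each of its $(t,z)$-derivatives is bounded on compact subsets of $(0,\infty)\times I$, uniformly in $y$. We may therefore integrate against $\nu$. Weak convergence follows from path continuity. Itô's formula, applied to a cutoff equal to one near $0$, gives the expression for $f$, and Hopf's boundary lemma gives $f>0$.

The squared norm of $q(t,y,\cdot)m$ is $q(2t,y,y)$, which is bounded for bounded $y$. Hence $p(t,\cdot)\in L^2(dz/m)$ when $\nu$ has bounded support. By the spectral theorem, $t\mapsto p(t,\cdot)$ is then holomorphic in $\operatorname{Re}t>0$, with values in the domain of the generator. The derivative at $z=0$ is continuous in the graph norm, so $f$ is analytic. $\square$

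For an operator $\mathcal L$ with leading coefficient $a$ and a base point $z_0\in J$, let $Vh$ solve $\mathcal LVh=h$ with zero value and derivative at $z_0$. Variation of constants gives
$$
Vh(z)=\int_{z_0}^zK(z,y)h(y)\,dy,
$$
where $K$ is smooth, $K(y,y)=0$ and $\partial_zK(y,y)=1/a(y)$. Thus $|K(z,y)|\le C|z-y|$, and for $n\ge1$,
$$
|V^nh(z)|\le C^n\Big|\int_{z_0}^z\frac{|z-y|^{2n-1}}{(2n-1)!}\,|h(y)|\,dy\Big|. \tag{A.2}
$$
For $z_0=0$ and an integer $j\ge0$, the same representation gives
$$
V^nz^j=\frac{j!}{a(0)^n(j+2n)!}\,z^{j+2n}+O(z^{j+2n+1}). \tag{A.3}
$$

Fix $\varepsilon\in\{0,1\}$. Let $g_0$ solve $\mathcal Lg_0=0$, with $(g_0(0),g_0'(0))$ equal to $(1,0)$ if $\varepsilon=0$ and to $(0,1)$ if $\varepsilon=1$. Put $g_n=V^ng_0$, with base point $0$. For a germ $f$ of an analytic function at $0$, define
$$
\Phi^\varepsilon_{\mathcal L}f=\sum_{n\ge0}f^{(n)}(0)\,g_n.
$$
This is the classical series of Holmgren and Gevrey; see Martin, Rosier and Rouchon (2016) for variable coefficients. We include the proof of the properties we need.

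**Lemma 2.** *(i) A smooth solution of $\partial_tw=\mathcal Lw$ on $(t_0,t_1)\times J$ with zero Cauchy data at some $z_0\in J$ vanishes identically.*

*(ii) If $f$ is analytic on an interval, then $v(t,\cdot)=\Phi^\varepsilon_{\mathcal L}[f(t+\cdot)]$ solves $\partial_tv=\mathcal Lv$. It is analytic in $t$ with values in $C^j(J_0)$, for every $j$ and compact interval $J_0\subset J$. Its Cauchy data at $0$ are $(f,0)$ if $\varepsilon=0$ and $(0,f)$ if $\varepsilon=1$.*

*(iii) If the first nonzero derivative of $f$ at $0$ is $f^{(\rho)}(0)=1$, where $\rho\ge0$, then*
$$
\Phi^\varepsilon_{\mathcal L}f(z)=\frac{z^{2\rho+\varepsilon}}{a(0)^\rho(2\rho+\varepsilon)!}+O(z^{2\rho+\varepsilon+1}).
$$

*Proof.* (i) Convolve $w$ in time with a compactly supported mollifier whose $n$th derivative is bounded by $C^{n+1}(n!)^{3/2}$. Such Gevrey mollifiers exist with arbitrarily small support. The result $\bar w$ is a solution with zero Cauchy data, so $\bar w=V^n\partial_t^n\bar w$. By (A.2),
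$$
|\bar w|\le C^{n+1}(n!)^{3/2}/(2n)!\longrightarrow0
$$
on compact sets. Shrinking the support gives $w=0$.

(ii) and (iii) By (A.2), $|g_n(z)|\le C^{n+1}z^{2n+\varepsilon}/(2n)!$. The integral representation and $\mathcal Lg_n=g_{n-1}$ give $\|g_n\|_{C^j(J_0)}\le C_j^{n+1}/(2n)!$. Cauchy's estimate gives $|f^{(n)}|\le C^{n+1}n!$ on small complex discs. The series may therefore be differentiated term by term, which proves (ii). Statement (iii) follows from (A.3) and the bound on $g_n$. $\square$

**Proposition 3 (three coincidences determine an operator).** *Let $\mathcal L$ and $\mathcal M$ be operators and $\varepsilon\in\{0,1\}$. If $\Phi^\varepsilon_{\mathcal L}f=\Phi^\varepsilon_{\mathcal M}f$ for all $f$ in a three-dimensional space $\mathcal F$ of analytic germs, then $\mathcal L=\mathcal M$.*

*Proof.* Let $a$ and $\tilde a$ be the leading coefficients, and write
$$
D=\mathcal L-\mathcal M=d_2\partial_z^2+d_1\partial_z+d_0.
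$$
For $f\in\mathcal F$, let $v$ and $\tilde v$ be the solutions of Lemma 2(ii) for $\mathcal L$ and $\mathcal M$. Put
$$
v_n=\partial_t^nv(0,\cdot)=\mathcal L^nv_0=\Phi^\varepsilon_{\mathcal L}f^{(n)}.
$$
Cauchy's estimate gives $\|v_n\|_{C^2(J_0)}\le C^{n+1}n!$, and similarly for $\tilde v$.

*Step 1: an integral identity.* Suppose that $D=0$ on $[0,z_0)$, where $z_0=0$ is allowed. Then $w=v-\tilde v$ has zero Cauchy data at $z_0$, and $\partial_tw-\mathcal Mw=Dv$. Let $V$ be the inverse of $\mathcal M$ with base point $z_0$, and put $w_n=\partial_t^nw(0,\cdot)$. Then
$$
w_n=V(w_{n+1}-Dv_n).
$$
By hypothesis $w_0=0$, so $w_1=Dv_0$. Iteration gives $\sum_{n=0}^MV^nDv_n=V^Mw_{M+1}$. The right side tends to zero by (A.2). Hence
$$
\sum_{n\ge0}V^nDv_n=0. \tag{A.4}
$$

*Step 2: the coefficients of $D$ are flat at $0$.* Suppose not. Let $s\ge-2$ be the largest integer such that $d_j(z)=O(z^{s+j})$ for $j=0,1,2$, and put $\delta_j=\lim_{z\downarrow0}d_j(z)/z^{s+j}$. The polynomial
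$$
P(\nu)=\delta_2\nu(\nu-1)+\delta_1\nu+\delta_0
$$
is not zero. For a smooth $h=z^\nu+O(z^{\nu+1})$, with $\nu\ge0$ an integer,
$$
Dh=P(\nu)z^{\nu+s}+O(z^{\nu+s+1}).
$$
Since $Dh$ is bounded, $P(\nu)=0$ whenever $\nu+s<0$.

Take $f\in\mathcal F$ of order $\rho$, normalised as in Lemma 2(iii), and put $N=2\rho+\varepsilon$. We compute the coefficient of $z^{N+s}$ in (A.4), with $z_0=0$.

For $0\le n\le\rho$, put $i=\rho-n$ and $\nu=2i+\varepsilon$. If $\nu+s\ge0$, Lemma 2(iii), (A.2) and (A.3) give
$$
V^nDv_n=\frac{\omega_iP(2i+\varepsilon)}{\tilde a(0)^\rho(N+s)!}\,z^{N+s}+O(z^{N+s+1}),
\qquad
\omega_i=\Big(\frac{\tilde a(0)}{a(0)}\Big)^i\frac{(2i+\varepsilon+s)!}{(2i+\varepsilon)!}.
$$
If $\nu+s<0$, the term is $O(z^{2n})=O(z^{N+s+1})$. In that case $P(\nu)=0$, and we set $\omega_i=1$.

For $n>\rho$ we have $|Dv_n|\le C^{n+1}n!\,z^{\max(s+\varepsilon,0)}$, using $v_n(0)=0$ when $\varepsilon=1$. By (A.2), these terms sum to $O(z^{N+s+2})$. Therefore
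$$
\sum_{i=0}^{\rho}\omega_iP(2i+\varepsilon)=0. \tag{A.5}
$$
This also holds if $N+s<0$, when every term is zero.

The weights $\omega_i$ are positive and do not depend on $\rho$. The space $\mathcal F$ contains germs of three distinct orders $\rho_1<\rho_2<\rho_3$. Subtracting the relations (A.5), we find that the weighted sum vanishes on each of the blocks
$$
0\le i\le\rho_1,\qquad \rho_1<i\le\rho_2,\qquad \rho_2<i\le\rho_3.
$$
Thus $i\mapsto P(2i+\varepsilon)$ has a real root in the convex hull of each block. These hulls are disjoint, and a nonzero polynomial of degree at most two cannot have three roots.

*Step 3: if $f\ne0$, then $v_0$ is nowhere flat.* If $v_0$ were flat at $z_0$, every $v_n=\mathcal L^nv_0$ would be flat there. By analyticity in $t$, the Cauchy data of $v$ at $z_0$ would vanish near $t=0$. Lemma 2(i) would then give $v=0$, and hence $f=0$.

*Step 4: continuation.* Let
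$$
z_0=\sup\{z\in[0,\ell]:D=0\text{ on }[0,z)\},
$$
and suppose that $z_0<\ell$. The $d_j$ are flat at $z_0$: by Step 2 if $z_0=0$, and by smoothness otherwise. For small $\zeta=z-z_0>0$, put
$$
e_j=d_j/\zeta^j,\qquad e=|e_0|+|e_1|+|e_2|,\qquad E(\zeta)=\int_0^\zeta e.
$$
Then $E(\zeta)=O(\zeta^M)$ for every $M$.

By Step 3 and elimination, $\mathcal F$ has a basis for which $v_0=\zeta^N+O(\zeta^{N+1})$, with three distinct values of $N$. For each basis element,
$$
\zeta^{-N}Dv_0=\big(N(N-1)+O(\zeta)\big)e_2+\big(N+O(\zeta)\big)e_1+\big(1+O(\zeta)\big)e_0.
$$
The three rows $(N(N-1),N,1)$ are linearly independent. Hence, for small $\zeta$, $e$ is at most a constant times the sum of the three quantities $\zeta^{-N}|Dv_0|$.

For $j=0,1,2$ we have
$$
|\zeta^j\partial_z^jv_n|\le C^{n+1}n!\,\zeta^{\max(N-2n,0)}.
$$
This follows from Taylor's theorem for the finitely many $n$ with $2n\le N$, and from Cauchy's estimate for the rest. Thus $|Dv_n|\le C^{n+1}n!\,e\,\zeta^{\max(N-2n,0)}$. By (A.4) and (A.2), for small $\zeta\le1$,
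$$
|Dv_0|\le\sum_{n\ge1}\frac{C^{n+1}n!}{(2n-1)!}\,\zeta^{2n-1+\max(N-2n,0)}E(\zeta)\le C\zeta^{N-1}E(\zeta).
$$
It follows that $E'(\zeta)\le CE(\zeta)/\zeta$. So $\zeta^{-C}E(\zeta)$ is nonnegative and nonincreasing, and tends to zero as $\zeta\downarrow0$. Hence $E=0$ near $0$, which contradicts the definition of $z_0$. $\square$

*Proof of Theorems 1 and 2.* In Theorem 1, (iii) implies (ii), by a change of time in the first case and by the Markov property in the second. Also (ii) implies (i). We prove that (i) implies (iii), and Theorem 2, together. Let $r=2$ in the first case, where $W_{\mathbf x}=F_{\mathbf x}$, and $r=3$ in the second.

*Step 1: the damage distributions coincide at the change times.* Put $(\tilde a,\tilde b,\tilde k)=(a_2,b_2,k_2)/c$. Let $\mathcal L$ and $\mathcal M$ be the operators in (A.1) for $(a_1,b_1,k_1)$ and $(\tilde a,\tilde b,\tilde k)$. Let $p$ be the density under the constant stress $x_1$, and $f=W'$. By Lemmas 1 and 2, $f$ is analytic and
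$$
p(t,\cdot)=\Phi^1_{\mathcal L}[f(t+\cdot)]/a_1(0).
$$
Define, for $t>0$,
$$
\tilde p(t,\cdot)=\Phi^1_{\mathcal M}[f(t+\cdot)]/\tilde a(0).
$$
This is a smooth solution for $\mathcal M$; we do not assume that it is a probability density.

Let $p_i(u,\cdot)$ be the density in test $i$ when the exposure is $u$. For $\tau_i<u<u^*$ it solves $\partial_up_i=\mathcal Mp_i$, with Cauchy data $(0,G'(u)/\tilde a(0))$. It converges weakly to $p(\tau_i,\cdot)$ as $u\downarrow\tau_i$. The last test shows that $G=W$ on $[0,\tau_r]$. By Lemma 2(i) and continuity,
$$
p_1=\tilde p\ \text{ on }(\tau_1,\tau_r],\qquad p_i=p_1\ \text{ on }(\tau_i,u^*). \tag{A.6}
$$
Letting $u\downarrow\tau_i$ gives
$$
p(\tau_i,\cdot)=\tilde p(\tau_i,\cdot),\qquad i=1,\dots,r. \tag{A.7}
$$
Differentiating at $z=0$ and using $f(\tau_1)>0$ gives $\tilde a(0)=a_1(0)$.

*Step 2: the germs $f(\tau_i+\cdot)$ are linearly independent.* If $r=3$, then (A.7) and Proposition 3 with $\varepsilon=1$ give $\mathcal L=\mathcal M$. Thus $(a_2,b_2,k_2)=c(a_1,b_1,k_1)$, and Theorem 2 follows by a change of time.

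If $r=2$ and there are no shocks, conservation of probability supplies the third germ. Put
$$
U(t,z)=W(t)+\int_0^zp(t,y)\,dy,\qquad \tilde U(t,z)=W(t)+\int_0^z\tilde p(t,y)\,dy.
$$
Integrating (A.1) gives
$$
\partial_tU=a_1U''+(a_1'+b_1)U',\qquad \partial_t\tilde U=\tilde a\tilde U''+(\tilde a'+\tilde b)\tilde U'.
$$
Both functions have Cauchy data $(W,0)$, so they are the series $\Phi^0$ of these two operators. By (A.7), the two maps $\Phi^0$ agree on $W(\tau_1+\cdot)$ and $W(\tau_2+\cdot)$. Both also send the constant germ $1$ to the function $1$. These three germs are independent, since the derivatives of the first two are. Proposition 3 with $\varepsilon=0$ gives $\tilde a=a_1$ and $\tilde b=b_1$, the first case of (iii).

*Step 3: the germs are linearly dependent.* The series for $p$ gives a nontrivial relation $\sum_i\gamma_ip(\tau_i,\cdot)=0$. The function $\lambda\mapsto\sum_i\gamma_ie^{-\lambda\tau_i}$ has at most $r-1$ real zeros. By Lemma 1 and the spectral theorem, the spectral measure of $p(t,\cdot)$ is carried by these zeros for every $0<t<\tau_1$. Hence
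$$
p(t,\cdot)=\sum_{h=1}^de^{-\lambda_ht}\phi_h,\qquad t>0,
$$
with distinct $\lambda_h$ and $d\le r-1$.

The matrix $(e^{-\lambda_h\tau_i})_{i,h\le d}$ is invertible, so each $\phi_h$ is a linear combination of $p(\tau_1,\cdot),\dots,p(\tau_d,\cdot)$. In particular it is integrable, and $\mu$ has density $\sum_h\phi_h$. The function $f$, and therefore $\tilde p$, is a combination of the same exponentials. By (A.7) and the same invertibility, $\tilde p=p$.

By (A.6), the rescaled evolution at $x_2$ now sends $p(\tau_i,\cdot)$ to $p(\tau_i+t,\cdot)$, for $i\le r-1$ and small $t$. It therefore sends $\phi_h$ to $e^{-\lambda_ht}\phi_h$, for small $t$ and then for all $t$ by the semigroup property. Under any profile, the density at time $t$ is consequently $p(u_{\mathbf x}(t),\cdot)$.

Integration gives $F_{\mathbf x}=F\circ u_{\mathbf x}$. The formula for the wear density and $a_2(0)=ca_1(0)$ give $W_{\mathbf x}=W\circ u_{\mathbf x}$. If $r=2$, then $d=1$, and $\lambda_1>0$ because $f>0$. This is the second case of (iii). $\square$

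*Proof of Corollary 1.* Since $F$ is not exponential, the first case of Theorem 1(iii) holds. Hence $\eta_a=\theta$ everywhere and $\eta_b=\theta$ wherever $b\ne0$. The coefficients at any stress $x$ are therefore $e^{\theta(x-x_1)}$ times those at $x_1$, and a change of time gives the result. $\square$

*Proof of Corollary 2.* Let $p^H$ be the density under the constant stress $x_2$. Started from $p(\tau,\cdot)$ or from $p^H(\varphi(\tau),\cdot)$, the evolution at $x_2$ has the same failure density. By Lemma 2(i) the two initial densities are equal. Their derivatives at $0$ give
$$
F'(\tau)/a_1(0)=H'(\varphi(\tau))/a_2(0).
$$
Since $F=H\circ\varphi$ and $H'>0$, it follows that $\varphi(\tau)=\tau/c+s_0$ on the interval, for a constant $s_0$.

Choose $\tau_1<\tau_2$ in the interval. Then (3) holds with $G(u)=F(u)$ for $u\le\tau_1$ and $G(u)=H(u/c+s_0)$ for $u\ge\tau_1$. Theorem 1 applies. $\square$

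*Proof of Theorem 3.* Let $P_j(t)$ be the evolution of densities at $x_j$, acting on $L^2(0,\ell)$. Mark the objects of the second mechanism by a bar.

Let $\phi_n$ be the eigenfunctions at $x_1$, with eigenvalues $-\lambda_n$, normalised by $a_1(0)\phi_n'(0)=1$. By regular Sturm–Liouville theory, the $\lambda_n$ are positive and simple, and the $\phi_n$ form a complete orthogonal system for a norm equivalent to that of $L^2$. The Liouville–Green approximation gives $\|\phi_n\|_2^2\asymp1/\lambda_n$. We have
$$
p(t,\cdot)=\sum_n\beta_ne^{-\lambda_nt}\phi_n,\qquad F'(t)=\sum_n\beta_ne^{-\lambda_nt}.
$$
Each $\beta_n$ is a nonzero multiple of $\phi_n(\ell)$. It cannot vanish, since the reflecting boundary condition would then force $\phi_n=0$.

The functions $F$ and $\bar F$ agree on an interval, hence everywhere by analyticity. Uniqueness of Dirichlet series gives $\bar\lambda_n=\lambda_n$ and $\bar\beta_n=\beta_n$. Therefore $R\phi_n=\bar\phi_n$ defines a bounded linear map with
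$$
RP_1(t)=\bar P_1(t)R,\qquad Rp(t,\cdot)=\bar p(t,\cdot).
$$

The functions $p(\tau,\cdot)$, $\tau\in\mathcal T$, span a dense subspace. Indeed, if $h$ is orthogonal to them, then $\sum_n\beta_ne^{-\lambda_nt}\langle\phi_n,h\rangle$ vanishes identically by analyticity, so $h=0$.

By hypothesis and analyticity in $t$,
$$
\int P_2(t)h=\int\bar P_2(t)Rh,\qquad t\ge0, \tag{A.8}
$$
for $h=p(\tau,\cdot)$, $\tau\in\mathcal T$. By density, (A.8) holds for all $h\in L^2$.

Apply (A.8) to $P_2(s)h$ at time $t$, and to $h$ at time $s+t$. It shows that $g=RP_2(s)h-\bar P_2(s)Rh$ satisfies $\int\bar P_2(t)g=0$ for all $t$. The flux of $\bar P_2(t)g$ at $0$ is then zero, and Lemma 2(i) gives $g=0$.

Thus $R$ intertwines both evolutions. By (A.8) at $t=0$ it also preserves total mass. The survival probabilities therefore agree under every profile that starts at $x_1$. For a profile that starts at $x_2$, insert an initial period at $x_1$ and let its length tend to zero. The probabilities converge because they are continuous in the initial margin. $\square$

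*Proof of Proposition 1.* Take states $0,\dots,K+2$, starting at $0$. For $j\le K+1$, the move $j\to j+1$ has rate one at $x_1$ if $j$ is even, rate one at $x_2$ if $j$ is odd, and rate zero otherwise. The failure rates are $1$ at $x_1$ and $c$ at $x_2$, except in state $K+2$, where they are doubled.

At most one move occurs in each period of constant stress. The last state is therefore unreachable with at most $K$ changes. It is reached with positive probability under a profile with $K+1$ changes that starts at $x_1$. $\square$

*Proof of Theorem 4.* The construction uses the fact, familiar since Borg (1946), that one spectrum does not determine a Sturm–Liouville operator.

Let $X$ and $Y$ satisfy (4) on $[0,1]$, starting at $1$, with $a=1$ and with $b(z)=z$ and $b(z)=1-z$, respectively. The Laplace transform of the lifetime at $s>0$ is $1/h(0)$, where $h''-bh'=sh$, $h(1)=1$ and $h'(1)=0$. Iterating the corresponding integral equation gives
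$$
h(0)=1+\sum_{n\ge1}s^n\int_{0<y_1<\dots<y_{2n}<1}\exp\Big(-\sum_{j=1}^n\int_{y_{2j-1}}^{y_{2j}}b\Big)\,dy_1\cdots dy_{2n}.
$$
This is unchanged when $b(z)$ is replaced by $b(1-z)$. So $X$ and $Y$ have the same lifetime distribution $F$.

Let $A_X(z)$ and $A_Y(z)$ be the probabilities of surviving to time $\tau$ with margin at most $z$. They agree at $z=1$. By Lemma 1, each is $z^2$ times a smooth positive function and has positive derivative on $(0,1]$. Their square roots are therefore smooth, with positive derivatives on $[0,1]$. Hence $\psi=A_X^{-1}\circ A_Y$ is a smooth increasing diffeomorphism of $[0,1]$.

Use the dynamics of $X_t$ at $x_1$ and those of $\psi(Y_{ct})$ at $x_2$. Itô's formula shows that (A1)–(A3) hold, and $H(t)=F(ct)$. By construction, the margin after time $\tau$ at $x_1$ has the same subprobability law as after time $\tau/c$ at $x_2$. Thus
$$
F_\tau(\tau+t)=H(\tau/c+t)=F(\tau+ct).
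$$

Suppose this identity also held at some $\tau'\ne\tau$. A point mass is not quasi-stationary, so Theorem 1 would give $a_2=ca_1$ and $b_2=cb_1$. Since $a_2(\psi(z))=c\psi'(z)^2$, the first equality makes $\psi$ the identity. The second then reads $1-z=z$ for all $z$, a contradiction. $\square$

*Proof of Proposition 2.* For a shock-free diffusion on $[0,1]$, a smooth probability density $\phi$ with $\phi(0)=0$ is quasi-stationary with rate $\lambda$ if and only if
$$
(a\phi)'(z)+b(z)\phi(z)=\lambda\int_z^1\phi. \tag{A.9}
$$
This is the integrated eigenvalue equation together with the reflecting boundary condition.

At $x=0$ take $a=b=1$. Let the initial density $\phi$ be the normalised principal eigenfunction, with rate $\lambda$. Choose a nonzero smooth $\chi$ with compact support in $(0,1)$, and put $\psi=(\chi\phi)'/\phi$. Scale $\chi$ so that $|\chi|<1$ and $|\psi|<1$. Define
$$
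a_x=c^x(1+\chi)^x,\qquad b_x=c^x(1-\psi)^x.
$$
These coefficients have the form (5). At $x=1$, (A.9) holds with rate $c\lambda$, so the exponential model holds on $\{0,1\}$.

Suppose the lifetime at $x=-1$ were exponential. By Lemma 2 the density would be a fixed function times an exponential in time, so $\phi$ would be quasi-stationary there. Equation (A.9) near $z=0$ shows that the rate would be $\lambda/c$. Multiply that equation by $c$, subtract the equation for $x=0$, and integrate over $[0,1]$. This gives
$$
0=\int_0^1\frac{\phi\psi}{1-\psi}=\int_0^1\phi\psi+\int_0^1\frac{\phi\psi^2}{1-\psi}.
$$
The first integral on the right is zero and the second is positive, a contradiction. $\square$

*Proof of Theorem 5.* (i) At the true $c$, monotonicity bounds $\widehat K(c)$ by the uniform distance on $[0,T]$ between the two empirical distribution functions of the exposures at failure. Both samples of exposures have distribution function $F$. By the quantile transformation, this distance is stochastically at most the Kolmogorov–Smirnov distance for uniform samples.

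(ii) Put
$$
\kappa(c)=\sup_{0\le u\le T}\big|F_{\tau_1}(u_{\tau_1}^{-1}(u))-F_{\tau_2}(u_{\tau_2}^{-1}(u))\big|,\qquad \kappa=\inf_{c\ge1}\kappa(c).
$$
Let $\omega$ be the largest probability of failure between consecutive inspections in either group, with $\omega=0$ for continuous monitoring. Rounding one time down and the other up to the grid gives
$$
\inf_{c\ge1}\widehat K(c)\ge\kappa-2\omega-\sum_{i=1}^2\sup_{t\le T}\big|\widehat F_{\tau_i}(t)-F_{\tau_i}(t)\big|. \tag{A.10}
$$
The last sum tends to zero in probability, uniformly over all distributions. The critical value and $\omega$ also tend to zero. It remains to show that $\kappa>0$.

The function $\kappa(c)$ is continuous, and taking $u=\tau_2$ gives
$$
\liminf_{c\to\infty}\kappa(c)\ge F(\tau_2)-F(\tau_1)>0.
$$
So $\kappa=0$ implies $\kappa(c)=0$ for a finite $c\ge1$. This is (3) with $u^*=T$, and Theorem 1 then gives $H_0$.

(iii) We use a continuity property. Consider reflected diffusions whose coefficients, piecewise constant in time, converge uniformly in $(t,z)$. Suppose that the initial laws converge weakly, that $a\ge\delta$ throughout, and that the limiting coefficients are bounded and uniformly Lipschitz in $z$.

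Extend the coefficients to $z<0$ by their values at $0$. Drive all the equations by one Brownian motion, with almost surely convergent initial values. The reflection map is Lipschitz in the uniform norm, so Doob's and Gronwall's inequalities give uniform convergence of the paths on bounded time intervals, in probability. The limiting process enters $(-\infty,0)$ immediately after reaching $0$. Hence the lifetimes converge in law. The limit is finite and has a continuous distribution in the applications below, so the distribution functions converge uniformly.

By the theorems of Arzelà–Ascoli and Prokhorov, $\mathcal C$ is compact for smooth convergence of the coefficients and weak convergence of $\mu$. Thus $F_{\tau_1}$ and $F_{\tau_2}$ range over compact subsets of $C[0,T]$, and $\omega\to0$ uniformly on $\mathcal C$. Moreover, $\kappa$ is continuous on $\mathcal C$.

By (A.10), it suffices to exclude a sequence in $\mathcal C$ with $\kappa\to0$ and $\Delta\ge\epsilon$. Pass to a convergent subsequence. Its limit has $\kappa(c)=0$ for some $c\ge1$. The limiting $\mu$ is not quasi-stationary, since it gives no mass to $(0,\delta)$. Theorem 1 therefore gives $(a_2,b_2)=c(a_1,b_1)$ in the limit.

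Now choose any profile for each mechanism of the subsequence, and measure time by the exposure with this factor $c$. The resulting coefficients converge to $(a_1,b_1)$ uniformly in time and margin. By the continuity property, the distribution functions of the exposures at failure converge uniformly to the limiting $F$. So do the baselines of the subsequence. Since the profiles were arbitrary, $\Delta\to0$, a contradiction. $\square$
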